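# Add-Then-Remove across Rounds: Sparse, Near-Optimal Gaussian Noise for Linear Optimizers with Bounded State

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private training accumulates far less noise when the noise added in one round is partly removed in later rounds. The optimal correlation is generally dense, so every round needs the noise of all earlier rounds. This is expensive for a trusted server and harder still for short-lived federated clients.

We prove that near-optimal correlation can be sparse. Consider any linear optimizer with $r$ state vectors, whose coefficients are fixed in advance but may change arbitrarily between rounds. Let each client participate once, and let $\gamma\in(0,1]$. Every additive Gaussian mechanism can be replaced by one that is at least as private, has at most $1+\gamma$ times the variance in *every* output, and uses each independent noise vector in only $\tilde O(r/\gamma^3)$ rounds. The new mechanism stores no noise vectors and regenerates $\tilde O(r/\gamma^5)$ of them from seeds per round on average. Neither bound depends on the number of rounds, and the linear dependence on $r$ is necessary in both. Training for $E$ cyclic epochs multiplies the bounds by $O(E^2)$.

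The proof rests on a new comparison inequality for the nuclear norm. As an application, given secure aggregation and an escrow for seeds, clients can enforce this noise under dropout against a semi-honest server with few colluders.

## 1 Introduction

Distributed differential privacy (DP) protects federated learning (FL) from an untrusted server. Clients perturb their updates, and secure aggregation [2] reveals only the sum. Dordis, by Jiang, Wang and Chen [1], makes this approach resilient to client dropout. It decomposes the noise into components, generates each from a short seed, and removes the components that turn out to be excessive. Because only seeds move, its extra communication is independent of the model size.

Dordis enforces the minimum noise for each round separately. Over a whole training run, however, independent noise is far from minimal. For gradient descent over $T$ rounds it accumulates variance $\Theta(T)$, whereas noise that cancels across rounds accumulates only $\Theta(\log^2T)$ [3, 7, 8]. The best correlation depends on the optimizer and can be found by convex programming [4, 5].

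Using that correlation raises two challenges. First, it is dense: generating it directly takes $\Theta(T)$ model-sized vectors per round. The known cheaper constructions with optimality guarantees are tailored to particular optimizers (§2.3). Second, the noise must stay secret while it passes between cohorts of unreliable clients. Existing protocols reshare model-sized vectors [13] or use lattice-based homomorphic encryption [14].

In this paper, we ask whether near-optimal noise for a *general* optimizer can be assembled from seeded components that are each used only a few times. For linear optimizers, the answer is governed by the number $r$ of state vectors.

- **Sparse noise is near-optimal (Theorem 1).** With single participation, $\tilde O(r/\gamma^3)$ uses per component suffice to match any additive Gaussian mechanism within a factor $1+\gamma$, in all outputs at once. The bound is independent of $T$, of the step sizes and of any condition number. It extends to cyclic participation.
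- **The dependence on $r$ is tight (Theorem 3).** For each $r\ge4$ and some $r$-state optimizers, allowing only $r/4$ uses per component raises the total variance from at most $2r$ to $\Omega_r(T^{1/3})$. So does allowing only $r/8$ seed expansions per round on average.
- **Clients can enforce this noise under dropout (Theorems 4 and 5).** Suppose components are used at most $k$ times, and each round has at least $m$ survivors and at most $c<m/k$ colluders. In the semi-honest model, with ideal secure aggregation and seed escrow, the variance is inflated by exactly $m/(m-kc)$.

The main technical result is Theorem 2. It says that, for workloads of low off-diagonal rank, domination on sparse vectors implies near-domination in nuclear norm.

## 2 Background and Motivation

### 2.1 Scenario

**Linear Optimizers.** Training has $T$ rounds. In round $t$, the clients' updates are clipped to norm 1 and summed into a row vector $g_t\in\mathbb R^d$. An *$r$-state linear optimizer*, with $r\ge1$, maintains

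$$h_0=0,\qquad h_t=M_th_{t-1}+\beta_tg_t\in\mathbb R^{r\times d}.$$

The coefficients $M_t\in\mathbb R^{r\times r}$ and $\beta_t\in\mathbb R^r$ are arbitrary but fixed in advance. Round $t$ emits finitely many outputs, each a fixed linear combination of $g_t$ and the rows of $h_t$. Output $i$ therefore equals $\sum_t a_i(t)g_t$ for a known vector $a_i\in\mathbb R^T$.

SGD with any schedule of step sizes and weight decay has $r=1$. Heavy-ball and Nesterov momentum have $r=2$, and adding an averaged iterate gives $r=3$.

**Participation.** We use the cyclic model of [5]. Here $T=Eb$, and each client contributes only to rounds in one residue class modulo $b$. The case $E=1$ is single participation.

### 2.2 Correlated Gaussian Noise

An *additive Gaussian mechanism* releases $g_t+\sigma z_t$ in round $t$. The $d$ columns of $z$ are independent $N(0,\Sigma)$ vectors, for a positive definite $T\times T$ matrix $\Sigma$. In units of $\sigma^2$, the noise in each coordinate of output $i$ has variance

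$$\operatorname{Var}_i(\Sigma)=a_i^\top\Sigma a_i .$$

Let $\mathcal G$ be the set of positive semidefinite (PSD) matrices that have diagonal at most 1 and are supported on one residue class. It contains the Gram matrix of any one client's contributions. Define

$$\operatorname{sens}(\Sigma)^2=\max_{\Gamma\in\mathcal G}\operatorname{tr}(\Gamma\Sigma^{-1}).$$

For $E=1$ this is $\max_t(\Sigma^{-1})_{tt}$. When neighboring datasets differ by zeroing out one client, the stream has the DP guarantee of a single Gaussian mechanism with sensitivity $\operatorname{sens}(\Sigma)$ and deviation $\sigma$. This holds even for adaptively chosen updates [4, 5]. We normalize to $\operatorname{sens}\le1$.

### 2.3 Practical Issues of Correlated Noise

**Existing Solutions and Limitations.** Table 1 summarizes the tradeoff for single participation. The efficient mechanisms in it either lose accuracy or have a cost that grows with $T$. Their stated guarantees concern prefix sums, that is, SGD with a constant step size. Banded constructions also handle constant momentum and weight decay [11, 12], but their asymptotic guarantees use a growing bandwidth.

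*Table 1. Variance relative to the best additive Gaussian mechanism. Costs count model-sized noise vectors and allow regeneration from seeds.*

| Mechanism | Workload | Variance ratio | Stored | Per round (average) |
|---|---|---|---|---|
| Independent noise | prefix sums | $\Theta(T/\log^2T)$ | 0 | 1 |
| DP-$\lambda$CGD [10] | prefix sums | $\Theta(\sqrt T/\log^2T)$ | 0 | 2 |
| Binary tree [7, 8] | prefix sums | $O(1)$ | 0 | $O(1)$ |
| Buffered Toeplitz [9] | prefix sums | $1+o(1)$ | polylog $T$ | polylog $T$ |
| Dense optimum [4] | any | 1 | 0 | $\Theta(T)$ |
| **Theorem 1** | any $r$-state | $1+\gamma$ | 0 | $\tilde O(r/\gamma^5)$ |

## 3 Add-Then-Remove across Rounds

We first extend noise decomposition from one round to many (§3.1). We then state the main result (§3.2) and a matching lower bound (§3.3).

### 3.1 Technical Intuition

**Definition 1 (Schedule).** A *schedule* is a $T\times J$ matrix $F$ of rank $T$. It draws independent components $\xi_1,\dots,\xi_J\sim N(0,I_d)$ and sets $z_t=\sum_jF_{tj}\xi_j$, so that $\Sigma=FF^\top$. Its *reuse* is the largest number of nonzeros in a column. Its *work* is the total number of nonzeros divided by $T$.

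If each component is generated from a seed, the work is the average number of seed expansions per round, and no noise vector is kept between rounds. The reuse is the number of cohorts that must see a seed.

For prefix sums, the column $e_t-e_{t'}$ adds a component in round $t$ and removes it without a trace in round $t'$. For an $r$-state optimizer, removal must steer all $r$ state vectors back, which generically takes $r+1$ uses. This suggests that $\Theta(r)$ is the right reuse.

**Challenges.** Being able to remove a component does not make a schedule optimal. Optimal noise cancels gradually over many time scales, and for a time-varying optimizer these scales differ from one part of the run to another. We therefore do not try to approximate the optimal covariance. We show by duality that no certificate can separate the best sparse schedule from the optimum by more than a factor $1+\gamma$.

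### 3.2 Near-Optimal Noise with Sparse Schedules

**Theorem 1 (Sparse schedules).** Fix an $r$-state linear optimizer with $E$ cyclic epochs, and let $\gamma\in(0,1]$. For every $\Sigma_*$ with $\operatorname{sens}(\Sigma_*)\le1$, there is a schedule $F$ such that:

1. $\operatorname{sens}(FF^\top)\le1$;
2. $\operatorname{Var}_i(FF^\top)\le(1+\gamma)\operatorname{Var}_i(\Sigma_*)$ for every output $i$;
3. the reuse of $F$ is at most $k=O\big(E^2r\gamma^{-3}\log^2(2/\gamma)\big)$;
4. $F$ has $O(T/\gamma^2)$ columns, so its work is $O(k/\gamma^2)$.

The implied constants are absolute.

Since item 2 holds for all outputs at once, the theorem covers mean error, maximum error and any weighted version of them. The proof is in Appendix B.

**From Sparse Vectors to the Nuclear Norm.** A vector is *$k$-sparse* if it has at most $k$ nonzeros. The *cut rank* of a symmetric matrix $W$ is $\max_t\operatorname{rank}W[{\le}t,{>}t]$. Every weighted error of an $r$-state optimizer is a quadratic form of cut rank at most $r$. The dual problem leads to the following inequality, where $\|\cdot\|_*$ is the sum of singular values.

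**Theorem 2 (Sparse comparison).** For $r\ge1$ and $\gamma\in(0,1]$ there is an integer $k=O\big(r\gamma^{-3}\log^2(2/\gamma)\big)$ with the following property. Let $A$ be an invertible $T\times T$ matrix such that $A^\top A$ has cut rank at most $r$. If a matrix $G$ satisfies $\|Gv\|\le\|Av\|$ for all $k$-sparse $v$, then

$$\|G\|_*\le(1+\gamma)\|A\|_* .$$

The proof, in Appendix A, writes the nuclear norm as an integral over a scale $s$. Singular directions far above $s$ are few, and those far below $s$ are cheap, so both can be discarded. The remaining band is interpolated from a few *anchor* rounds. It then splits into nearly independent time segments with at most $k$ anchors each, and the hypothesis applies to each segment.

### 3.3 Necessity of Linear Reuse

**Theorem 3 (Lower bound).** Let $E=1$. For each $r\ge4$ there is $c_r>0$ such that, for every $T$, some $r$-state linear optimizer has both of the following properties.

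1. Some $\Sigma_*$ with $\operatorname{sens}(\Sigma_*)\le1$ has $\sum_i\operatorname{Var}_i(\Sigma_*)\le2r$.
2. Every schedule of sensitivity at most 1 with reuse at most $r/4$, or with work at most $r/8$, has $\sum_i\operatorname{Var}_i(FF^\top)\ge c_rT^{1/3}$.

The proof is in Appendix B. For fixed $\gamma$ and single participation, Theorems 1 and 3 show that the reuse and the work needed in the worst case are both $\Theta(r)$.

## 4 Dropout-Resilient Enforcement of a Schedule

### 4.1 Relaying Seeds

**Threat Model.** Each round has a cohort of $n$ clients, of which at most $n-m$ drop out. A semi-honest, polynomial-time adversary controls the server and a fixed set of clients, with at most $c$ in any cohort. It may choose the dropouts adaptively from its view. The schedule has reuse at most $k$, and $kc<m$.

We treat two services as ideal.

- *Secure aggregation* accepts uploads until the server closes the round. It reports who has uploaded and reveals the sum once.
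- *Seed escrow* holds independent uniform seeds and gives each client those that the protocol assigns to it. The standard way to provide it is to secret-share the seeds and reshare them between cohorts [22, 23], at a cost independent of $d$.

We assume a generator $\mathsf{PRG}$ whose output is computationally indistinguishable from $N(0,I_d)$, and we do not model finite precision.

**Definition 2 (`Relay`).** The escrow holds a seed $s_{j,\ell}$ for each component $j$ and each *lane* $\ell\in\{1,\dots,m\}$. Round $t$ proceeds as follows.

1. The server assigns the lanes to $m$ distinct clients. The other clients are spares.
2. The holder of lane $\ell$ receives the seeds $s_{j,\ell}$ with $F_{tj}\ne0$. It uploads its update plus
$$\frac{\sigma}{\sqrt{m-kc}}\sum_jF_{tj}\,\mathsf{PRG}(s_{j,\ell}).$$
3. If a holder drops out before uploading, it is excluded and its lane passes to an unused spare.
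4. Once all lanes are uploaded, the remaining spares upload their updates without noise, and the server closes the round.

Each client uploads at most one model-sized vector per round, and no such vector passes between cohorts.

**Theorem 4 (Correctness).** Every round of `Relay` completes, and the aggregate noise does not depend on which clients drop out. With truly Gaussian generator outputs, its covariance across rounds is $\frac{m}{m-kc}\sigma^2FF^\top$ in each coordinate.

### 4.2 Security Analysis

**Theorem 5 (Privacy).** Under the assumptions of §4.1, the adversary's view can be simulated online, up to computational indistinguishability. The simulator needs only the colluders' data and the output of the additive Gaussian mechanism with covariance $FF^\top$ on the surviving clients.

Both proofs are in Appendix C. For $k=1$, the factor $m/(m-kc)$ has the same form as the collusion factor of Dordis. With the schedule of Theorem 1, every output has at most $(1+\gamma)\,m/(m-kc)$ times the variance that a trusted server obtains from $\Sigma_*$.

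## 5 Discussion

**Computing a Schedule.** A schedule does not depend on the data. It can be obtained from a semidefinite program with one $k\times k$ block for each set of $k$ rounds, followed by sparsification. This program has size $T^{O(k)}$. We have not optimized the constants or the exponents of $\gamma$, and we make no empirical claims. The work bound is an average, so individual rounds may expand more seeds.

**Scope.** Our benchmark is the class of additive Gaussian mechanisms without amplification by sampling. Theorem 1 does not cover minimum-separation participation or nonlinear optimizers such as Adam. `Relay` needs $c\ll m/k$ for its inflation to be small, and reassigning lanes can take up to $n-m$ extra exchanges. Unlike Dordis, it is analyzed only for a semi-honest server.

## 6 Related Work

Correlated noise for continual release begins with the binary tree mechanism [7, 8]. It entered private learning through DP-FTRL [3] and optimized factorizations [4, 5]; see [6] for a survey. Written in terms of increments, the basic tree mechanism is already a schedule of reuse 2.

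The closest works on efficiency are [9] and [10]. Dvijotham et al. [9] reach near-optimal error for prefix sums with polylogarithmically many buffers. Kalinin et al. [10] avoid buffers by regenerating noise, as we do, with a correlation whose error is polynomially larger than optimal. Theorem 1 combines near-optimal error with regeneration for all $r$-state linear optimizers.

In the distributed setting, the use of seeded noise components comes from Dordis [1]. Bienstock et al. [13] support general factorizations and malicious adversaries by resharing model-sized vectors. Ball et al. [14] support banded factorizations under Ring-LWE, with a better collusion factor than ours. `Relay` needs neither model-sized resharing nor homomorphic encryption.

Covariances of reuse $k$ are the matrices of *factor width* $k$ [15]. For small $k$ they approximate the full PSD cone poorly [16], which is why the structure of the workload matters. Our proof uses three known tools: skeletons of low-rank blocks [17], an identity for determinantal column sampling [18, 19], and spectral sparsification [20]. To our knowledge, Theorem 2 is new.

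## 7 Conclusion

For an $r$-state linear optimizer with single participation, Gaussian noise within any fixed factor $1+\gamma$ of optimal can be built from components that are each used $O(r)$ times. This holds however long training runs, and the order $r$ cannot be improved. Seeded add-then-remove noise is therefore enough to approach the best Gaussian accuracy over an entire training run.

## References

[1] Z. Jiang, W. Wang, R. Chen. Dordis: Efficient federated learning with dropout-resilient differential privacy. EuroSys 2024. arXiv:2209.12528.

[2] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS 2017.

[3] P. Kairouz, B. McMahan, S. Song, O. Thakkar, A. Thakurta, Z. Xu. Practical and private (deep) learning without sampling or shuffling. ICML 2021.

[4] S. Denisov, H. B. McMahan, K. Rush, A. Smith, A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS 2022.

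[5] C. Choquette-Choo, H. B. McMahan, K. Rush, A. Thakurta. Multi-epoch matrix factorization mechanisms for private machine learning. ICML 2023.

[6] K. Pillutla et al. Correlated noise mechanisms for differentially private learning. arXiv:2506.08201.

[7] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[8] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.

[9] K. Dvijotham, H. B. McMahan, K. Pillutla, T. Steinke, A. Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. FOCS 2024.

[10] N. Kalinin, R. McKenna, R. Pagh, C. Lampert. DP-λCGD: Efficient noise correlation for differentially private model training. arXiv:2601.22334.

[11] N. Kalinin, R. McKenna, J. Upadhyay, C. Lampert. Back to square roots: An optimal bound on the matrix factorization error for multi-epoch differentially private SGD. arXiv:2505.12128.

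[12] N. Kalinin, C. Lampert. Banded square root matrix factorization for differentially private model training. NeurIPS 2024.

[13] A. Bienstock, U. Kumar, A. Polychroniadou. DMM: Distributed matrix mechanism for differentially-private federated learning based on constant-overhead linear secret resharing. ICML 2025.

[14] M. Ball, J. Bell-Clark, A. Gascón, P. Kairouz, S. Oh, Z. Xie. Secure stateful aggregation: A practical protocol with applications in differentially-private federated learning. arXiv:2410.11368.

[15] E. Boman, D. Chen, O. Parekh, S. Toledo. On factor width and symmetric H-matrices. Linear Algebra Appl., 2005.

[16] G. Blekherman, S. Dey, M. Molinaro, S. Sun. Sparse PSD approximation of the PSD cone. Math. Programming, 2022.

[17] H. Cheng, Z. Gimbutas, P.-G. Martinsson, V. Rokhlin. On the compression of low rank matrices. SIAM J. Sci. Comput., 2005.

[18] A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. Theory of Computing, 2006.

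[19] M. Dereziński, R. Khanna, M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. NeurIPS 2020.

[20] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.

[21] M. Sion. On general minimax theorems. Pacific J. Math., 1958.

[22] A. Shamir. How to share a secret. CACM, 1979.

[23] Y. Desmedt, S. Jajodia. Redistributing secret shares to new access structures and its applications. Technical report, George Mason University, 1997.

## A Proof of the Comparison Inequality

For a matrix $M$ with singular values $\mu_i$ and a scale $s>0$, define

$$f_s(M)=\sum_i\ln\Big(1+\frac{\mu_i^2}{s^2}\Big),\qquad \nu_s(M)=\sum_i\frac{\mu_i^2}{\mu_i^2+s^2}.$$

Write $M_B$ for the columns of $M$ indexed by $B$. We use four properties.

**(P1)** $\int_0^\infty f_s(M)\,ds=\pi\|M\|_*$ and $\int_0^\infty\nu_s(M)\,ds=\frac\pi2\|M\|_*$. Both follow by integrating term by term.

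**(P2)** $f_s(M)=\ln\det(I+M^\top M/s^2)$ is monotone in $M^\top M$, and likewise in $MM^\top$. Fischer's determinant inequality gives $f_s([M\ M'])\le f_s(M)+f_s(M')$.

**(P3)** If $\operatorname{rank}M\le R$ for a real $R>0$, then

$$f_s(M)\le R\ln\Big(1+\frac{\|M\|_F^2}{Rs^2}\Big)\le\frac{\|M\|_F^2}{s^2}.$$

This follows from Jensen's inequality, since $R\ln(1+x/R)$ increases in $R$.

**(P4)** $\sqrt{f_s(M\pm M')}\le\sqrt{f_s(M)}+\sqrt{f_s(M')}$. Indeed, for $0<\theta<1$,

$$(M\pm M')(M\pm M')^\top\preceq \frac{MM^\top}{\theta}+\frac{M'M'^\top}{1-\theta}.$$

By (P2) and $\ln(1+x/\theta)\le\ln(1+x)/\theta$, we get $f_s(M\pm M')\le f_s(M)/\theta+f_s(M')/(1-\theta)$. Now take the infimum over $\theta$.

**Lemma 1 (Cutting).** Let $M^\top M$ have cut rank at most $\rho$, and let $q$ cuts divide the columns into intervals $B$. For every positive $R\ge\rho q$,

$$\sum_B\nu_s(M_B)\le\nu_s(M)+\rho q,\qquad \sum_Bf_s(M_B)\le f_s(M)+R\ln\Big(1+\frac{\|M\|_F^2}{Rs^2}\Big).$$

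*Proof.* Let $K=M^\top M$, and let $\tilde K$ be its block-diagonal part. The difference $\tilde K-K$ is a sum of $q$ symmetric matrices. Each consists of a block $X=-K[B,\text{indices after }B]$ and its transpose.

The block $X$ has rank at most $\rho$. The nonzero eigenvalues of the corresponding symmetric matrix are plus and minus the singular values of $X$, so at most $\rho$ are positive. Hence $\tilde K\preceq K+Y$ for a PSD matrix $Y$ of rank at most $\rho q$.

With eigenvalues in decreasing order, Weyl's inequality gives $\lambda_{i+\rho q}(\tilde K)\le\lambda_i(K)$. It remains to count the largest $\rho q$ eigenvalues of $\tilde K$. Each adds at most 1 to the first sum. Their total is at most $\operatorname{tr}\tilde K=\|M\|_F^2$, so Jensen's inequality bounds their share of the second sum as in (P3). ∎

Now fix $A$ as in Theorem 2, and write $\nu(s)=\nu_s(A)$. This function is positive and decreases to 0.

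**Lemma 2 (Anchors).** For every $s>0$ there are a partition of $\{1,\dots,T\}$ into intervals, called *cells*, a set of *anchors* $S_B\subseteq B$ in each cell, and a $T\times T$ matrix $P_s$ such that:

1. the partition has at most $\nu(s)/r$ cuts;
2. $|S_B|\le6r$ for each cell, and $\sum_B|S_B|\le4\nu(s)$;
3. for $t\in B$, column $t$ of $P_s$ is supported on $S_B$;
4. $\|A(I-P_s)\|_F^2\le4s^2\nu(s)$.

*Proof.* Scan the columns, and close the current cell as soon as $\nu_s(A_B)\ge2r$. By interlacing, one more column raises $\nu_s$ by at most 1. Every cell therefore has $\nu_s(A_B)\le3r$. If there are $q$ cuts, Lemma 1 gives

$$2rq\le\sum_B\nu_s(A_B)\le\nu(s)+rq .$$

Thus $q\le\nu(s)/r$ and $\sum_B\nu_s(A_B)\le2\nu(s)$.

We choose the anchors by determinantal sampling, following [18, 19]. In a cell $B$, let $K=A_B^\top A_B/s^2$. Draw $S\subseteq B$ with probability $\det K_{SS}/\det(I+K)$. Differentiating $\det(I+xK)=\sum_Sx^{|S|}\det K_{SS}$ at $x=1$ gives $\mathbb E|S|=\nu_s(A_B)$.

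For $t\in B\setminus S$, put $S'=S\cup\{t\}$. The squared distance from $Ae_t$ to the span of $A_S$ is $s^2\det K_{S'S'}/\det K_{SS}$. Let $\operatorname{err}(S)$ be the sum of these squared distances. Each $S'$ arises from $|S'|$ pairs $(S,t)$, so

$$\mathbb E\operatorname{err}(S)=s^2\sum_{S'}\frac{|S'|\det K_{S'S'}}{\det(I+K)}=s^2\nu_s(A_B).$$

Hence some set $S_B$ satisfies $|S_B|+\operatorname{err}(S_B)/s^2\le2\nu_s(A_B)$. For $t\in B$, let column $t$ of $P_s$ hold the coefficients of the orthogonal projection of $Ae_t$ onto the span of $A_{S_B}$. Items 2–4 follow from the two bounds on $\nu_s(A_B)$ above. ∎

**Proof of Theorem 2.** Let $Q\ge4$ be a real number and $L\ge1$ an integer, both chosen at the end. Set $k=12rL$. Fix $s>0$ and define the middle band

$$N=P_{s/Q}-P_{Qs}.$$

*Step 1: discard the other scales.* Let $M$ be either $A$ or $G$. The columns of $I-P_u$ are $(6r+1)$-sparse, hence $k$-sparse. By the hypothesis and Lemma 2,

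$$\|M(I-P_u)\|_F\le2u\sqrt{\nu(u)}\qquad\text{for all }u>0.\tag{1}$$

We have $M-MN=M(I-P_{s/Q})+MP_{Qs}$. For the first term, (P3) and (1) give

$$f_s\big(M(I-P_{s/Q})\big)\le4\nu(s/Q)/Q^2 .$$

For the second term, put $u_j=2^jQs$. Since $P_u=0$ once $4\nu(u)<1$, there is a finite telescoping sum

$$MP_{Qs}=\sum_{j\ge0}M(P_{u_j}-P_{u_{j+1}}).$$

Its $j$-th term has rank at most $8\nu(u_j)$ by Lemma 2. By (1), its Frobenius norm is at most $6u_j\sqrt{\nu(u_j)}$. By (P3), its $f_s$ value is at most

$$8\nu(u_j)\ln\big(1+5(2^jQ)^2\big)\le32\,\nu(u_j)\ln(2^jQ).$$

Combining these bounds by (P4), for both $M=A$ and $M=G$,

$$\Big|\sqrt{f_s(M)}-\sqrt{f_s(MN)}\Big|\le\psi(s):=\frac{2\sqrt{\nu(s/Q)}}{Q}+\sum_{j\ge0}\sqrt{32\,\nu(2^jQs)\ln(2^jQ)}.\tag{2}$$

*Step 2: compare the middle bands.* The partitions at scales $s/Q$ and $Qs$ have at most $2\nu(s/Q)/r$ distinct cuts together. List these cuts in order and keep every $L$-th one. At most $2\nu(s/Q)/(rL)$ cuts are kept, and they divide the rounds into *segments*.

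A segment $B$ meets at most $L$ cells of each partition. All columns of $N_B$ are therefore supported on one common set of at most $2L\cdot6r=k$ anchors. So $N_By$ is $k$-sparse for every $y$, and $\|GN_By\|\le\|AN_By\|$. By (P2),

$$f_s(GN)\le\sum_Bf_s(GN_B)\le\sum_Bf_s(AN_B).$$

To rejoin the segments, we bound the cut rank of $N^\top WN$, where $W=A^\top A$. Fix a cut and write $N=N_0+N_1$, where $N_1$ holds the entries whose row and column lie on opposite sides. Every nonzero row of $N_1$ is an anchor of a cell that straddles the cut. There are at most two such cells, so $\operatorname{rank}N_1\le12r$. Since $N_0$ is block diagonal with respect to the cut, the identity

$$N^\top WN=N_0^\top WN_0+N_0^\top WN_1+N_1^\top WN$$

shows that the cut rank is at most $r+12r+12r=25r$.

By (1), $\|AN\|_F\le4Qs\sqrt{\nu(s/Q)}$. Applying Lemma 1 to $AN$ with $R=50\nu(s/Q)/L$ yields

$$f_s(GN)\le f_s(AN)+\omega(s),\qquad\omega(s):=\frac{50\,\nu(s/Q)}{L}\ln(1+Q^2L).\tag{3}$$

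*Step 3: integrate over scales.* By (2) and (3), for every $s>0$,

$$\sqrt{f_s(G)}\le\psi(s)+\sqrt{\big(\sqrt{f_s(A)}+\psi(s)\big)^2+\omega(s)}.\tag{4}$$

No term here depends on the choice of anchors, and all terms are measurable in $s$.

Put $Z^2=\pi\|A\|_*$. By (P1), $\int_0^\infty\nu(xs)\,ds=Z^2/(2x)$ for $x>0$. Minkowski's inequality then gives $\|\psi\|_{L^2}\le\alpha Z$, where

$$\alpha=\sqrt{\frac2Q}+\sum_{j\ge0}4\sqrt{\frac{\ln(2^jQ)}{2^jQ}}=O\Big(\sqrt{\frac{\ln Q}{Q}}\Big).$$

Also $\int_0^\infty\omega(s)\,ds=\alpha'Z^2$, where $\alpha'=25(Q/L)\ln(1+Q^2L)$. Taking $L^2$ norms in (4),

$$\sqrt{\pi\|G\|_*}\le Z\Big(\alpha+\sqrt{(1+\alpha)^2+\alpha'}\Big)\le Z\Big(1+2\alpha+\frac{\alpha'}2\Big).$$

Choose $Q=C_1\gamma^{-2}\ln(2/\gamma)$, with an absolute constant $C_1$ large enough that $\alpha\le\gamma/10$. Then choose $L=\lceil C_2\gamma^{-3}\ln^2(2/\gamma)\rceil$, with $C_2$ large enough that $\alpha'\le\gamma/10$. We obtain

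$$\|G\|_*\le(1+\gamma/4)^2\|A\|_*\le(1+\gamma)\|A\|_*.\qquad∎$$

## B Proofs for Schedule Results

Let $\mathcal K_k$ be the convex set of positive definite matrices that are finite sums $\sum_jv_jv_j^\top$ with every $v_j$ $k$-sparse.

**Lemma 3.** Let $W$ be positive definite with cut rank at most $r$, and let $k$ be as in Theorem 2. There is $\Sigma\in\mathcal K_k$ such that, for every positive definite $\Sigma'$,

$$\operatorname{tr}(W\Sigma)+\operatorname{tr}\Sigma^{-1}\le(1+\gamma)\big(\operatorname{tr}(W\Sigma')+\operatorname{tr}\Sigma'^{-1}\big).$$

*Proof.* Let $\Sigma$ minimize the left side over $\mathcal K_k$. To see that a minimizer exists, note that on a sublevel set the eigenvalues of $\Sigma$ are bounded away from 0 and $\infty$. Grouping terms by support writes $\Sigma$ as a sum of a fixed number of PSD blocks, each of trace at most $\operatorname{tr}\Sigma$. So sublevel sets are compact.

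For $k$-sparse $v$ and $\theta\ge0$, the matrix $\Sigma+\theta vv^\top$ lies in $\mathcal K_k$. The derivative at $\theta=0$ gives $v^\top Wv\ge v^\top\Sigma^{-2}v$. Theorem 2, with $A=W^{1/2}$ and $G=\Sigma^{-1}$, now gives

$$\operatorname{tr}\Sigma^{-1}\le(1+\gamma)\operatorname{tr}W^{1/2}.$$

Optimality under rescaling gives $\operatorname{tr}(W\Sigma)=\operatorname{tr}\Sigma^{-1}$. The minimum is thus at most $2(1+\gamma)\operatorname{tr}W^{1/2}$. Finally,

$$2\operatorname{tr}W^{1/2}\le\|W^{1/2}\Sigma'^{1/2}\|_F^2+\|\Sigma'^{-1/2}\|_F^2=\operatorname{tr}(W\Sigma')+\operatorname{tr}\Sigma'^{-1}.\qquad∎$$

**Proof of Theorem 1.** Discard outputs with $a_i=0$, and put $\eta=\gamma/10$. Let $k'$ be the integer of Theorem 2 for cut rank $3Er$ and accuracy $\eta$, and set $k=Ek'$.

Let $\mathcal Y$ be the convex hull of the pairs $\big(a_ia_i^\top/\operatorname{Var}_i(\Sigma_*),\,0\big)$ and the pairs $(0,\Gamma)$ with $\Gamma\in\mathcal G$. This set is compact. Define

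$$\Phi(\Sigma;W,D)=\operatorname{tr}(W\Sigma)+\operatorname{tr}(D\Sigma^{-1}).$$

Then

$$\max_{(W,D)\in\mathcal Y}\Phi(\Sigma;W,D)=\max\Big\{\max_i\frac{\operatorname{Var}_i(\Sigma)}{\operatorname{Var}_i(\Sigma_*)},\ \operatorname{sens}(\Sigma)^2\Big\},\tag{5}$$

and this maximum is at most 1 for $\Sigma=\Sigma_*$.

*Step 1: cut rank.* Fix $(W,D)\in\mathcal Y$ and a round $t$. An output emitted by round $t$ has $a_i[{>}t]=0$. A later output depends on $g_1,\dots,g_t$ only through $h_t$, so $a_i[{\le}t]$ lies in a fixed space of dimension at most $r$. Since $W$ is a combination of the matrices $a_ia_i^\top$, it has cut rank at most $r$.

For $\tau>0$, put $W_\tau=W+\tau I$, $D_\tau=D+\tau I$ and $H=D_\tau^{1/2}$. The matrix $H$ is block diagonal with respect to the residue classes. Order the rounds class by class, starting with the class of round 1, then that of round 2, and so on.

A union $S$ of initial classes consists of at most $E$ time intervals. The rows of $W[S,S^c]$ in one interval have rank at most $2r$: at most $r$ from earlier columns and $r$ from later ones. Hence $W[S,S^c]$ has rank at most $2Er$, and so does $(HW_\tau H)[S,S^c]$.

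Moving one index across a cut raises the rank by at most 1, and each class has $E$ indices. In the new order, $HW_\tau H$ therefore has cut rank at most $2Er+E\le3Er$.

*Step 2: one pair $(W,D)$.* Apply Lemma 3 to $HW_\tau H$, with $\Sigma'=H^{-1}\Sigma_*H^{-1}$, to obtain $\hat\Sigma\in\mathcal K_{k'}$. Since $H$ maps $k'$-sparse vectors to $k$-sparse vectors, $H\hat\Sigma H\in\mathcal K_k$. Moreover,

$$\Phi(H\hat\Sigma H;W,D)\le\Phi(H\hat\Sigma H;W_\tau,D_\tau)\le(1+\eta)\,\Phi(\Sigma_*;W_\tau,D_\tau).$$

Letting $\tau\to0$ shows that $\inf_{\Sigma\in\mathcal K_k}\Phi(\Sigma;W,D)\le1+\eta$.

*Step 3: all pairs at once.* The function $\Phi$ is continuous, convex in $\Sigma$ and linear in $(W,D)$. Both domains are convex, and $\mathcal Y$ is compact. By Sion's minimax theorem [21], the infimum and maximum can be exchanged. So (5) is at most $1+2\eta$ for some matrix in $\mathcal K_k$. Multiplying that matrix by $1+2\eta$ gives $\Sigma\in\mathcal K_k$ with

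$$\operatorname{sens}(\Sigma)\le1,\qquad\operatorname{Var}_i(\Sigma)\le(1+2\eta)^2\operatorname{Var}_i(\Sigma_*)\quad\text{for all }i.$$

*Step 4: few components.* We use the theorem of Batson, Spielman and Srivastava [20]. If $\Sigma=\sum_jv_jv_j^\top$ is $T\times T$ and positive definite, and $\kappa>1$ is an integer, then there are weights $w_j\ge0$, at most $\kappa T$ of them nonzero, with

$$\Sigma\preceq\sum_jw_jv_jv_j^\top\preceq\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2\Sigma .$$

Take $\kappa=\lceil36/\eta^2\rceil$, so that the last factor is at most $1+\eta$. Let the columns of $F$ be the nonzero vectors $\sqrt{w_j}\,v_j$. This gives items 3 and 4. The lower inequality gives item 1. The upper inequality gives item 2, because $(1+2\eta)^2(1+\eta)\le e^{\gamma/2}\le1+\gamma$. ∎

**Proof of Theorem 3.** Let $k=\lfloor r/4\rfloor$. Draw $\beta_1,\dots,\beta_T$ independently and uniformly from the unit ball of $\mathbb R^r$.

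Fix a subspace of dimension at most $k-1$, and let $0<\delta\le1$. The points of the ball within distance $\delta$ of it lie in the product of a unit ball of dimension $k-1$ and a $\delta$-ball of dimension $r-k+1\ge3k$. They therefore have probability at most $C_r\delta^{3k}$, where $C_r$ depends only on $r$.

There are at most $T^k$ ways to choose one vector and at most $k-1$ others. Take $\delta=c'_rT^{-1/3}$ with $c'_r>0$ small enough. By a union bound, there is an outcome in which each $\beta_t$ is at distance at least $\delta$ from the span of any $k-1$ or fewer others. Let $A$ be the $r\times T$ matrix with these columns. Then

$$\|Av\|^2\ge\delta^2\|v\|_\infty^2\ge\delta^2\|v\|^2/k\qquad\text{for all $k$-sparse }v.\tag{6}$$

Consider the optimizer $h_t=h_{t-1}+\beta_tg_t$ that outputs the $r$ rows of $h_T$. Its total variance is $\operatorname{tr}(A\Sigma A^\top)$. The matrix $\Sigma_*=2(I+A^\top A)^{-1}$ has $(\Sigma_*^{-1})_{tt}\le1$ and total variance at most $2r$. This proves item 1.

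Now let $F$ be as in item 2, and put $\Sigma=FF^\top$. Call a column *dense* if it has more than $k$ nonzeros, and hence more than $r/4$. Under either hypothesis, $F$ has at most $T/2$ dense columns. Choose orthonormal vectors $u_1,\dots,u_p$, with $p\ge T/2$, that are orthogonal to all of them. Let $F_0$ consist of the other columns.

Since $(u_i^\top\Sigma u_i)(u_i^\top\Sigma^{-1}u_i)\ge1$ and $\operatorname{tr}\Sigma^{-1}\le T$, the Cauchy–Schwarz inequality gives

$$p^2\le\Big(\sum_iu_i^\top\Sigma u_i\Big)\Big(\sum_iu_i^\top\Sigma^{-1}u_i\Big)\le\|F_0\|_F^2\,T .$$

Thus $\|F_0\|_F^2\ge T/4$. By (6), the total variance is at least

$$\|AF_0\|_F^2\ge\frac{\delta^2T}{4k}=\frac{(c'_r)^2}{4k}\,T^{1/3}.\qquad∎$$

## C Proofs for Enforcement and Security Results

**Proof of Theorem 4.** Each reassignment is caused by a different dropout. There are $n-m$ spares and at most $n-m$ dropouts, so every lane is uploaded exactly once. The aggregate noise in round $t$ is therefore

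$$\frac{\sigma}{\sqrt{m-kc}}\sum_jF_{tj}\sum_{\ell=1}^m\mathsf{PRG}(s_{j,\ell}),\tag{7}$$

whichever clients drop out. With truly Gaussian outputs, the inner sums are independent $N(0,mI_d)$ vectors, which gives the stated covariance. ∎

**Proof of Theorem 5.** Call a seed *exposed* once a colluder receives it. Component $j$ is handed out in at most $k$ rounds. In each such round, at most $c$ colluders hold one lane each. So at most $kc$ of its $m$ seeds are ever exposed.

We first remove the effect of adaptivity. Fix the data and all randomness other than the seeds. For each $j$, reorder its seeds by time of first exposure, breaking ties by lane. Put the unexposed seeds last, in lane order. Call the resulting table $\tilde s$.

The adversary's view can be replayed from $\tilde s$ alone. The sum (7) is symmetric in the lanes, and each new exposure of component $j$ reads the next entry of $\tilde s_j$. The replay also recovers the order of exposure, and hence the original table. The map $s\mapsto\tilde s$ is thus an injection of a finite set into itself, so $\tilde s$ is uniform.

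The real view is therefore distributed as a replay from a uniform table $\tilde s$. In this replay, the entries $\tilde s_{j,i}$ with $i>kc$ are never revealed and enter only through $\mathsf{PRG}$. By a hybrid argument, we may replace their outputs with independent Gaussian vectors. The aggregate of round $t$ becomes

$$\Big(g_t+\sigma\sum_jF_{tj}\xi_j\Big)+\frac{\sigma}{\sqrt{m-kc}}\sum_jF_{tj}\sum_{i\le kc}\mathsf{PRG}(\tilde s_{j,i}),$$

where $g_t$ is the sum of the accepted updates and the $\xi_j$ are independent $N(0,I_d)$ vectors.

The first term is the output of the additive Gaussian mechanism with covariance $FF^\top$. The simulator samples the seeds $\tilde s_{j,i}$ for $i\le kc$ and hands them out as exposures occur. In each round, it adds the second term to the mechanism's output. This reproduces the modified view exactly. ∎
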